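# Latent Variable Discovery without Identifiability in Positive Tree Models of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical naive Bayes models with different trees and different latent variables can fit the same data, so it is unclear what a learned model reveals about the true latent variables. We answer this question for models of bounded degree whose probabilities are bounded away from zero. If two such models give the features sufficiently close distributions, then the posterior of any latent variable of one is, up to mean error $\varepsilon$, a function of the joint posterior of $\mathrm{poly}(1/\varepsilon)$ variables of the other. Neither this number nor the required closeness depends on the number $n$ of features, and no rank or genericity condition is needed. It follows that, for fixed $\varepsilon$, $O(n\log n)$ unlabeled and $O(\log n)$ labeled records suffice to come within $\varepsilon$ of the Bayes error of such a model. The order of the number of labels is optimal, and without unlabeled records nearly linearly many can be needed. The results are statistical: we give no efficient method for fitting the model.

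**Keywords:** Hierarchical naive Bayes models, latent tree models, identifiability, belief propagation, semi-supervised learning.

## 1 Introduction

A latent variable in a learned model is of scientific interest only if it reflects something in the process behind the data. Zhang, Nielsen and Jensen [18] introduced hierarchical naive Bayes (HNB) models as a tool for finding such variables, and asked which of these models can be reconstructed from data. They offered parsimony as a partial answer. The question that matters to a user remained open: when a search returns a model that fits, what has been learned about the true latent variables?

Existing answers rest on conditions that make the model identifiable. Chang [5] recovers tree models with nonsingular transition matrices, and [2,13] give algorithms under rank conditions. The results of [1] hold for generic parameters. Binary symmetric latent trees can be learned in total variation without recovering their parameters [6]. Rank conditions fail when a latent variable has more states than its children, which is common in HNB models [11,18].

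Work on pretraining raises a similar question. Wei, Xie and Ma [17] read the posterior of a hidden Markov state off a model of the observations, under linear independence conditions on the emissions. The representations of [16] are sufficient for labels that are independent of one view of the data given the other. In [14], representations of softmax models are compared under a diversity condition. The papers [10,12] recover latent structure from unlabeled data in particular hierarchical models. That labels become cheap once a mixture is identified goes back to [4].

Here we drop identifiability and compare posteriors directly. Our main theorem says that any two well-fitting models contain the same latent information, and that the information about one variable is located at boundedly many places in the other model. The trees may be unrelated, the cardinalities may differ, and the tables may be singular. We know of no earlier result of this kind. One consequence is that a model fitted to unlabeled data reduces the number of labels needed from polynomial to logarithmic in the number of features.

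We assume that probabilities are bounded away from zero, that degrees are bounded, and that the data come from such a model. The first assumption cannot be removed. The second can be dropped at the root when the class is observed.

Section 2 states the main theorem, and Section 3 applies it to classification. Section 4 gives examples and lower bounds, and Section 5 lists what remains open. The main proofs are in the appendix.

## 2 HNB models and their posteriors

A *tree model* is a joint distribution of finite-valued variables $X_u$, one for each node of a tree, that factorizes over the edges. Some leaves are the features $Y=(Y_1,\dots,Y_n)$. The other variables, of which there is at least one, are *hidden*. An HNB model is a tree model that is rooted at a class variable $C$ and has only features as leaves. We count $C$ as hidden unless we say otherwise. For distributions, $\|\cdot\|$ is the $\ell_1$ norm.

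### 2.1 Positive models

Fix $0<\eta\le1/2$ and $\Delta\ge3$. A tree model is an *$(\eta,\Delta)$-model* if every node has at most $\Delta$ neighbors and every variable takes each of its states with probability at least $\eta$, given any values of all the other variables. A variable then has at most $1/\eta$ states. For any set $U$ of nodes and any event $E$ determined by the remaining variables,

$$P(X_U=x\mid E)\ge\eta^{|U|}. \tag{1}$$

An HNB model with at most $\Delta$ neighbors per node and table entries at least $\eta$ is an $(\eta^{\Delta+1},\Delta)$-model.

The letters $K$ and $c$ denote large and small positive constants that depend only on $\eta$ and $\Delta$. Their values may change from one occurrence to the next.

### 2.2 What a fitted model discovers

The *boundary* $\partial G$ of a set $G$ of nodes consists of the nodes of $G$ that have a neighbor outside $G$. A *region* is a connected set with at most two boundary nodes. Write $Y_G$ for its features. Its *message* is

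$$m_G(y_G)=P(X_{\partial G}=\cdot\mid Y_G=y_G).$$

For a region with one boundary node, this is essentially a belief propagation message. The *$\xi$-summary* of $G$, for $0<\xi<1$, is the message with each entry rounded down to a multiple of $\xi$. The summary of a single feature reveals its value.

**Theorem 1** *For every $\eta$ and $\Delta$ there is a constant $K$ with the following property. Let $0<\varepsilon<1/2$, and let $M$ and $M'$ be $(\eta,\Delta)$-models with the same features, whose feature distributions satisfy*

$$\|P-P'\|\le\exp(-\varepsilon^{-K}).$$

*Then for every hidden variable $X$ of $M$ there are a set $S$ of at most $\varepsilon^{-K}$ nodes of $M'$ and a function $\varphi$ such that*

$$E_P\big\|P(X=\cdot\mid Y)-\varphi\big(P'(X_S=\cdot\mid Y)\big)\big\|\le\varepsilon .$$

*Moreover, the approximation depends on $Y$ only through the $\xi$-summaries of at most $\varepsilon^{-K}$ regions of $M'$, where $\xi\ge\varepsilon^K$ depends only on $\varepsilon,\eta,\Delta$.*

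The set $S$ may contain features. No bound in the theorem involves $n$ or the depths of the trees. The hypotheses are symmetric, so the theorem can be read in both directions. A fitted model misses no true latent variable, and each of its own latent variables is accounted for by a few true variables. How the model was found is irrelevant.

In [18] the class is observed in every record. The root may then have any degree.

**Corollary 1** *Let $M$ and $M'$ be HNB models with the same class and feature variables, table entries at least $\eta$, and at most $\Delta$ neighbors per latent variable. There is $K=K(\eta,\Delta)$ such that, if $0<\varepsilon<1/2$ and the two distributions of $(C,Y)$ are within $\exp(-\varepsilon^{-K})$, then for each latent variable $X$ of $M$ the posterior $P(X\mid C,Y)$ is within $\varepsilon$ in mean of a function of $C$ and $P'(X_S\mid C,Y)$, for some $S$ with $|S|\le\varepsilon^{-K}$.*

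The proofs use the following property of messages repeatedly.

**Lemma 1** *Let $G$ be a region of an $(\eta,\Delta)$-model, and let $z$ be any value of the features outside $G$. Then $c\le P(z\mid y_G)/P(z)\le K$. If the messages at $y_G$ and $y'_G$ differ by at most $\xi<1$ in each entry, then $|\log P(z\mid y_G)-\log P(z\mid y'_G)|\le K\xi$.*

**Proof:** If $G$ is a single feature, the first claim follows from (1), and in the second $y_G=y'_G$. Otherwise the boundary nodes are hidden and $P(z\mid y_G)=\sum_x m_G(y_G)(x)P(z\mid X_{\partial G}=x)$. By (1), the entries of $m_G$ are at least $\eta^2$, and $P(z\mid x)/P(z)=P(x\mid z)/P(x)$ lies in $[\eta^2,\eta^{-2}]$. Both claims follow. Q.E.D.

## 3 Learning HNB classifiers from few labels

Suppose that records come from an unknown HNB model with table entries at least $\eta$ and at most $\Delta$ neighbors per node. The learner knows $\eta$, $\Delta$ and the state spaces of the class and features. It proceeds in two steps.

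i. From unlabeled records, fit a positive tree model $M'$ of bounded degree to the features.

ii. From labeled records, select the classifier with the fewest training errors among all functions of a bounded number of summaries of $M'$.

Step i need not recover the true tree, and $M'$ need not contain a variable that plays the role of the class. Theorem 1 guarantees that step ii nevertheless has a good classifier to find.

**Theorem 2** *There is $K=K(\eta,\Delta)$ such that, for $n\ge2$ and $0<\varepsilon<1/2$, this procedure can be carried out with*

$$\exp(\varepsilon^{-K})\,n\log n\ \text{ unlabeled records and }\ \varepsilon^{-K}\log n+\exp(\varepsilon^{-K})\ \text{ labeled records}$$

*so that, with probability at least $0.9$, its error exceeds the Bayes error by at most $\varepsilon$.*

For fixed $\varepsilon$, step ii takes polynomial time. Our proof implements step i by exhaustive search, but any method that returns a sufficiently close positive model of bounded degree with $O(n)$ nodes will do.

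## 4 Examples and lower bounds

We examine two questions. Can the conclusion of Theorem 1 be strengthened? Are the label bound and the assumptions of Theorem 2 needed? All bits below take the values $\pm1$.

### 4.1 Polynomially many variables are needed

Let $C$ be a uniform bit with one child, the top of a complete binary tree with $n=2^h$ features as leaves. Each latent variable is a pair of bits and passes one bit to each child. A latent variable that receives the bit $b$ takes the state $(b_1,b_2)$ with probability $(1+b(b_1+b_2)/4)/4$. A feature that receives $b$ equals $b$ with probability $3/4$. The top variable receives $C$.

Each latent variable is marginally uniform, so its two bits are independent. By induction, the features are independent uniform bits and $E[C\mid Y]=\sum_iY_i/(2n^2)$.

Any tree $M'$ with uniform tables therefore fits exactly, which shows that the tree itself cannot be recovered from the features. In this $M'$, the posterior on $S$ reveals only the features in $S$. By Khintchine's inequality, a function of at most $n/2$ features approximates $P(C\mid Y)$ with mean error at least $n^{-3/2}/4$. Thus Theorem 1 requires $|S|=\Omega(\varepsilon^{-2/3})$ in general.

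### 4.2 The number of labels

**Theorem 3** *Take $\Delta=3$, $\varepsilon=1/16$ and success probability $0.9$.*

*(a) For $\eta=1/4$, at least $0.9\log_2n-1$ labeled records are needed, even if the feature distribution is known.*

*(b) For every $\alpha>0$ there is $\eta>0$ such that, for all large $n$ that are powers of two, a learner without unlabeled records needs more than $n^{1-\alpha}$ labeled records.*

*(c) If zero probabilities are allowed, with four states per variable, at least $0.9(n-1)-1$ labeled records are needed, even if the feature distribution is known.*

**Proof:** (a) Let the features be independent uniform bits, and let $C$ agree with one unknown feature $Y_i$ with probability $3/4$. This is realized by making $Y_i$ a child of $C$ and taking all other tables uniform. A classifier with error at most $1/4+1/16$ has correlation at least $3/4$ with $Y_i$. By Parseval's identity it determines $i$. Each record carries at most one bit of information about $i$, so Fano's inequality gives the bound.

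(b) Choose $\vartheta<1$ with $\vartheta^2\ge2/3$ and $\vartheta^{-4}\le2^{\alpha/2}$. Take a complete binary tree of bits of depth $h$, with uniform root $C$ and correlation $\vartheta$ on each edge. Give each of the $n=2^h$ bottom variables $X_i$ a feature with $E[Y_i\mid X_i]=\sigma_i\gamma X_i$, where the signs $\sigma_i$ are unknown and $\gamma^2=(2\vartheta^2)^{-h}$.

The sum $F=\sum_i\sigma_iY_i$ satisfies $E[FC]=\sqrt n$ and

$$EF^2\le n+n\gamma^2\sum_{l=1}^h2^{l-1}\vartheta^{2l}\le3n .$$

Hence $E|E[C\mid Y]|\ge E(E[C\mid Y]^2)\ge1/3$, and the Bayes error is at most $1/3$.

Draw the signs uniformly, and let the learner see all hidden variables in its $N$ records. The signs remain independent given these data. Each record carries information at most $\gamma^2$ about $\sigma_i$, so by Pinsker's inequality the posterior means satisfy $E\hat\sigma_i^2\le2N\gamma^2$. For a new record,

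$$I(C;Y\mid\text{data})\le\sum_i\gamma^2E\hat\sigma_i^2\le2Nn\gamma^4\le2Nn^{-1+\alpha/2}.$$

If $N\le n^{1-\alpha}$, the expected error tends to $1/2$. A successful learner would have expected error at most $0.9(1/3+1/16)+0.1<1/2$.

(c) Let $C$ be the parity of an unknown nonempty set of independent uniform features. This is an HNB model in which each latent variable stores the partial parities of its two subtrees, as in [13]. The argument of (a), with $2^n-1$ orthonormal candidates, gives the bound. Q.E.D.

In (b), no bounded set of features is informative about $C$ as $n$ grows, so the variables supplied by Theorem 1 must include latent ones. In (c), a model with uniform tables fits exactly, so Theorem 1 also fails without positivity.

## 5 Concluding remarks

For positive models of bounded degree, a good fit is enough for latent variable discovery. The posterior of each true latent variable can be read off boundedly many variables of the fitted model, and logarithmically many labels suffice to locate the class.

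Three limitations remain. Theorems 1 and 2 do not cover unbounded degrees, and so do not cover a naive Bayes model with a growing number of features. The closeness required in Theorem 1 is exponentially small in a power of $1/\varepsilon$, and we do not know whether a polynomial would do. Finally, we have not shown how to find a well-fitting model efficiently.

## Appendix: Proofs

The central step is Lemma 3: a deep positive tree whose observations are dominated by a product distribution carries almost no information about its root. We use it twice. In the true model, it reduces a posterior to likelihood ratios of feature distributions. In the fitted model, it reduces these ratios to a few messages. Among its ingredients, the reset coupling and information decay come from work on broadcasting on trees [8], and linearization at weak signals is in the spirit of [9].

For nonnegative measures on a finite set, write $\mu\preceq_\delta\nu$ if $\sum(\mu-\nu)_+\le\delta$. This relation is preserved when the same Markov kernel is applied to both sides. Also, $\mu\preceq_\delta\Lambda\nu$ and $\nu\preceq_{\delta'}\Lambda'\rho$ imply $\mu\preceq_{\delta+\Lambda\delta'}\Lambda\Lambda'\rho$.

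Lemmas 2 and 3 concern a Markov chain on a tree with root $v$, height at most $d$, at most $\Delta$ children per node, and root and transition probabilities at least $\eta$. Each node $w$ of depth $d$ emits an observation $O_w$ through an arbitrary finite channel. For any node $u$, let $O_u$ be the tuple of observations at or below $u$, let $R_u$ be its law, and let $\pi_u$ be the law of $X_u$. Put $R=R_v$ and $\theta=1-\eta$. The transition from $u$ to a child $w$ can be written

$$T_w(x,\cdot)=\eta\pi_w+\theta T'_w(x,\cdot), \tag{2}$$

where $T'_w$ is stochastic and $\pi_uT'_w=\pi_w$. We say that each edge is independently *reset* with probability $\eta$.

Let $H_u$ be the space of mean-zero functions in $L^2(\pi_u)$. For $w$ at or below $u$, define a positive semidefinite operator $A_{uw}$ on $H_u$ by

$$\langle h,A_{uw}h\rangle=E\big(E[h(X_u)\mid O_w]^2\big).$$

Put $A_u=A_{uu}$, and let $a_u\le1$ be its operator norm. With $Dh=E[h(X_u)\mid X_w]$, we have by (2)

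$$A_{uw}=D^*A_wD,\qquad\|D\|\le\theta^{\mathrm{dist}(u,w)}. \tag{3}$$

For $u$ of depth less than $d$, let $r_u$ be the Kullback-Leibler divergence of $R_u$ from the product of the laws $R_w$ of its children. Put $r_u=0$ at depth $d$. Let $r_u^{(s)}$ be the sum of $r_w$ over the nodes at distance $0,\dots,s-1$ below $u$.

**Lemma 2** *For each $s\ge1$ there is $K_s=K_s(\eta,\Delta)$ such that every node $u$ of depth at most $d-s$ satisfies $a_u\le\theta^s/\eta+K_s(r_u^{(s)})^{1/2}$.*

**Proof:** Let $W$ be the set of nodes at distance $s$ below $u$. Put $Q=\bigotimes_{w\in W}R_w$ and $\zeta=\|R_u-Q\|$. The divergence of $R_u$ from $Q$ is $r_u^{(s)}$, so $\zeta\le(2r_u^{(s)})^{1/2}$.

Let $R'$ be the model in which $T'$ replaces $T$ on the edges between $u$ and $W$. Given which of these edges are reset, the subtree of $u$ falls into independent pieces, each distributed as under $R'$.

For $U\subseteq W$, the laws of $(O_w)_{w\in U}$ satisfy $\|R'_U-Q_U\|\le K_s\zeta$. This is trivial for $|U|\le1$. For larger $U$, the law $R_U$ is a mixture in which $R'_U$ has weight at least $\theta^{2\Delta^s}$, and every other term is a product of marginals of $R'$ on proper subsets of $U$. The claim follows by induction.

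Take a unit vector $h\in H_u$, so $|h|\le\eta^{-1/2}$, and put $g=E_{R'}[h(X_u)\mid O_u]$. Let $V\subseteq W$ be the random set of nodes in the piece of $u$. Replacing each marginal of $R'$ by that of $Q$ shows that the signed measure $E[h(X_u)\mid O_u]\,R_u$ is within $K_s\zeta$ of

$$\big(E_V\,E_Q[g\mid O_V]\big)\,Q .$$

In the Efron-Stein decomposition of $g$ under $Q$ [15, Chapter 8], this averaging multiplies the component indexed by $U\ne\emptyset$ by $\Pr(U\subseteq V)\le\theta^s$. Also $|E_Qg|\le K_s\zeta$. Hence $E|E[h(X_u)\mid O_u]|\le\theta^s\eta^{-1/2}+K_s\zeta$. Multiplying by $\eta^{-1/2}$ bounds $\langle h,A_uh\rangle$. Q.E.D.

**Lemma 3** *Suppose $R\preceq_\delta\Lambda Q$, where $Q$ is a product distribution of the depth-$d$ observations, $\Lambda\ge1$ and $\delta\le3^{-\Delta^d}$. Then $I(X_v;O_v)\le K(1+\log\Lambda)e^{-cd}$.*

**Proof:** Put $B=1+\log\Lambda$. We may assume that $d$ is large.

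*Step 1: one level of the tree.* For a child $w$ of $u$, let

$$\lambda_w(x)=\frac{R(O_w\mid X_u=x)}{R_w(O_w)}-1 .$$

This is a random element of $H_u$ with mean zero and covariance $A_{uw}$. By (2), $\eta\le1+\lambda_w\le1/\eta$. Under the product of the children's laws, the $\lambda_w$ are independent and $R_u$ has density

$$Z_u=\sum_x\pi_u(x)\prod_w(1+\lambda_w(x))\in[\eta^\Delta,\eta^{-\Delta}].$$

For a unit vector $h$, the number $\langle h,A_uh\rangle$ is the expectation under this product of

$$\Psi(\lambda)=\Big\langle h,\prod_w(1+\lambda_w)\Big\rangle^2\Big/Z_u .$$

On the convex range of $\lambda$ just described, the derivatives of $\Psi$ up to order $2\Delta$ are bounded by $K$.

Write $\Psi$ as the sum of its mixed differences at $0$, indexed by sets $U$ of children. The empty set contributes $0$, and $U=\{w\}$ contributes $\langle h,\lambda_w\rangle^2$. For $|U|\ge2$, apply Taylor's theorem in each variable. The linear terms have mean zero, so the expectation is at most $K\prod_{w\in U}\mathrm{tr}A_{uw}$ in absolute value. With $b_u$ the largest $a_w$ among the children, this gives

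$$\Big\|A_u-\sum_wA_{uw}\Big\|\le Kb_u^2. \tag{4}$$

In the expansion of $Z_u-1$, terms indexed by different sets of children are orthogonal. Since $Z_u$ is bounded,

$$r_u\ge c\,E(Z_u-1)^2\ge c\sum_{w\ne w'}\mathrm{tr}(A_{uw}A_{uw'}).$$

The operator $\sum_wA_{uw}$ has the same norm as the block matrix $(A_{uw}^{1/2}A_{uw'}^{1/2})_{w,w'}$. The last sum is the squared Frobenius norm of its off-diagonal part. Together with (3) and (4), this yields

$$a_u\le\theta^2b_u+Kb_u^2+K\sqrt{r_u}. \tag{5}$$

*Step 2: the $a_u$ are square summable.* The sum $\sum_ur_u$ equals $E_Rf$, where $f=\sum_u\log Z_u$ is the log density of $R$ with respect to the product of its depth-$d$ marginals. Note that $|f|\le K\Delta^d$.

Let $\tilde R$ be the normalization of $\min(R,\Lambda Q)$. Then $\|R-\tilde R\|\le2\delta$ and $\tilde R\le\min(R,\Lambda Q)/(1-\delta)$. By the variational formula for divergence,

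$$E_{\tilde R}f\le \mathrm{KL}\big(\tilde R\,\|\otimes_w\tilde R_w\big)+\log E_{\otimes\tilde R_w}e^f\le \mathrm{KL}(\tilde R\,\|\,Q)-\Delta^d\log(1-\delta).$$

Hence $\sum_ur_u\le KB$.

Choose a constant $\alpha>0$ with $K\alpha\le\theta-\theta^2$ for the $K$ in (5), and then $s$ with $\theta^s/\eta\le\alpha/2$. Let $u$ have depth less than $d-s$. If $b_u\le\alpha$, use (5). If $b_u>\alpha$, Lemma 2 applied to a child gives $r_u^{(s+1)}\ge c$. In both cases

$$a_u\le\theta b_u+K\big(r_u^{(s+1)}\big)^{1/2}.$$

Iterate this along children that attain the maximum, and apply the Cauchy-Schwarz inequality:

$$a_u^2\le K\sum_{w\text{ at or below }u}\theta^{\mathrm{dist}(u,w)}r_w^{(s+1)}+K\theta^{2(d-\mathrm{depth}(u))}.$$

Take $j=\lfloor cd\rfloor$ with $\Delta^j\theta^{2(d-j)}\le1$. Summing gives

$$\sum_{\mathrm{depth}(u)\le j}a_u^2\le KB. \tag{6}$$

*Step 3: weak signals do not add up.* Take $i=\lfloor cj\rfloor$ with $\Delta^i\theta^{j-i}\le1$. Fix a node $u$ of depth $i$ and a state $x$ of $X_u$. Let $w$ range over the descendants of $u$ of depth $j$, and put

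$$f_w=\frac{R(O_w\mid X_u=x)}{R_w(O_w)}-1,\qquad g_w=E[f_w\mid X_w],\qquad\sigma_x^2=\sum_wEf_w^2 .$$

Set $f_w=0$ outside the support of $R_w$. By (2), $|f_w|\le\theta^{j-i}/\eta$. By (3), $Ef_w^2\le K\theta^{2(j-i)}a_w$. By the definition of $a_w$, $Eg_w^2\le a_wEf_w^2$. With $q=\eta\theta^{i-j}/2$, we thus have $|qf_w|\le1/2$ and, by (6), $q^2\sum_wEg_w^2\le KB$.

Let $\Phi_\pm=\prod_w(1\pm qf_w)$. Conditioning on the $X_w$ gives $E_R\Phi_\pm=E\prod_w(1\pm qg_w)$. We have $Eg_w=0$ and $E[g_w\mid X_u=x]=Ef_w^2$. Apply Jensen's inequality and the bound $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, restricting to $X_u=x$ in the case of $\Phi_+$. This gives

$$E_R\Phi_+\ge\eta\,e^{q\sigma_x^2-KB},\qquad E_R\Phi_-\ge e^{-KB}.$$

On the other hand, $2^{-\Delta^d}\le\Phi_\pm\le(3/2)^{\Delta^d}$, so the hypothesis gives $E_R\Phi_\pm\le2\Lambda E_Q\Phi_\pm$. Since $Q$ is a product,

$$E_Q\Phi_+\,E_Q\Phi_-=\prod_w\big(1-q^2(E_Qf_w)^2\big)\le1 .$$

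Therefore $q\sigma_x^2\le KB$. Averaging over $x$,

$$\sum_w\mathrm{tr}A_{uw}=\sum_x\pi_u(x)\sigma_x^2\le KB\theta^{j-i}. \tag{7}$$

*Step 4.* Iterating (4) from depth $i$ to depth $j$, with the help of (3), shows that $\|A_u-\sum_wA_{uw}\|$ is at most $K$ times the sum of $a_{u'}^2$ over the descendants $u'$ of $u$ of depth at most $j$. By (6) and (7), the sum of $a_u$ over all nodes of depth $i$ is at most $KB$.

For any node $u$, conditional independence of its children, (2) and convexity of divergence give

$$I(X_u;O_u)\le\sum_{w\text{ child}}I(X_u;O_w)\le\theta\sum_{w\text{ child}}I(X_w;O_w).$$

Moreover, $I(X_u;O_u)$ is at most the corresponding $\chi^2$ information $\mathrm{tr}A_u\le a_u/\eta$. Thus $I(X_v;O_v)\le KB\theta^i$. Q.E.D.

We return to $(\eta,\Delta)$-models. Fix a hidden node $v$ and $d\ge1$. Call a feature *near* if its distance from $v$ is at most $d$. For a hidden node $w$ at distance exactly $d$, the *branch* $F_w$ is the set of features whose path to $v$ passes through $w$. Every feature is near or lies in exactly one branch.

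**Lemma 4** *Let $R$ be the feature distribution of an $(\eta,\Delta)$-model. Let the statistic $t$ consist of the near features and one function of each branch. Suppose $R\preceq_\delta\Lambda Q$, where the branches are independent given $t$ under $Q$, $\Lambda\ge1$ and $\delta\le9^{-\Delta^d}$. Then $I(X_v;Y\mid t)\le K(1+\log\Lambda)e^{-cd}$.*

**Proof:** Given $t=\tau$, the hidden variables within distance $d$ of $v$ form a Markov chain. Its probabilities are at least $\eta$ by (1), and each $X_w$ emits its branch. By Markov's inequality, except for values $\tau$ of total probability at most $\sqrt\delta$,

$$R(\cdot\mid\tau)\preceq_{\sqrt\delta}\Lambda_\tau Q(\cdot\mid\tau),\qquad\Lambda_\tau=\max\{1,\Lambda Q(\tau)/R(\tau)\}.$$

Apply Lemma 3 to these $\tau$ and average, using $E\Lambda_\tau\le1+\Lambda$ and Jensen's inequality. The other values contribute at most $\sqrt\delta\log(1/\eta)$. Q.E.D.

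**Lemma 5** *Let $F_1,\dots,F_m$ be disjoint sets of features, and let $t_i$ be a function of $Y_{F_i}$. Let the kernel $E_i$ redraw $Y_{F_i}$, preserving $t_i$, from a distribution that depends only on $t_i$. Under $Q=E_1\cdots E_mP$, the $Y_{F_i}$ are independent given all the $t_i$ and the remaining features. If $P\preceq_\delta e^\gamma E_iP$ for each $i$, then*

$$P\preceq_{me^{m\gamma}\delta}e^{m\gamma}Q .$$

*The hypothesis holds with $\delta=0$ and $\gamma=K\xi$ when $F_i$ is the feature set of a region, $t_i$ determines its $\xi$-summary, and $E_i$ draws from $P(\cdot\mid t_i)$.*

**Proof:** Independence holds by construction. For the inequality, chain the relations $E_1\cdots E_{i-1}P\preceq_\delta e^\gamma E_1\cdots E_iP$. The last claim follows from Lemma 1, since $P(y,z)\le e^{K\xi}P(y)P(z\mid t_i)=e^{K\xi}(E_iP)(y,z)$. Q.E.D.

In the next two lemmas, $P$ and $R$ are $(\eta,\Delta)$-models on the *same* tree and with the same features. Their hidden state spaces may differ. The relation $\preceq$ refers to their feature distributions, and constants may also depend on $\Lambda\ge1$.

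**Lemma 6** *Suppose $R\preceq_\delta\Lambda P$, where $d\ge1$ and $\delta\le\exp(-K\Delta^d)$, and let $\xi\le\Delta^{-d}$. For every region $G$ there is a list $t_G$ of at most $K\Delta^d$ $\xi$-summaries under $P$, of $G$ itself and of regions inside $G$, such that the message of $G$ under $R$ satisfies*

$$E_R\|m^R_G(Y_G)-\hat m(t_G)\|\le Ke^{-cd}$$

*for some function $\hat m$.*

**Proof:** This is trivial if $G$ is a single node or has empty boundary. Otherwise let $v_1,v_2$ be its boundary nodes, possibly equal. Both are hidden. Delete the edges of $G$ that lie in the ball of radius $d$ around $v_1$ or in the ball of radius $d$ around $v_2$.

There remain at most $K\Delta^d$ components. Each contains at most one node of each ball, and all its boundary nodes lie in the balls, so it is a region. Let $t$ list the summaries of these components under $P$. Lemma 5 gives a distribution $Q$ of $Y_G$ that makes the components independent given $t$ and satisfies $P(y_G)\le KQ(y_G)$.

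The restriction of $R$ to $G$ is an $(\eta,\Delta)$-model. Relative to either $v_1$ or $v_2$, every near feature is a component by itself, and the features of any other component lie in a single branch. Lemma 4 therefore gives $I_R(X_{v_1};Y_G\mid t)\le Ke^{-cd}$.

Conditioning on a state of $X_{v_1}$ gives another $(\eta,\Delta)$-model, whose feature distribution is at most $R/\eta$. So Lemma 4 also gives $I_R(X_{v_2};Y_G\mid t,X_{v_1})\le Ke^{-cd}$. The chain rule and Pinsker's inequality give the bound with $\hat m=R(X_{\partial G}\mid t)$. Append the summary of $G$ to $t$ to obtain $t_G$. Q.E.D.

**Lemma 7** *Let $0<\varepsilon<1/2$. Suppose $R\preceq_\delta\Lambda P$ and $P\preceq_\delta\Lambda R$, with $\delta\le\exp(-\varepsilon^{-K})$. Then $\ell(y)=\log(R(y)/P(y))$ is within $\varepsilon$ of a function of at most $\varepsilon^{-K}$ $\xi$-summaries under $P$, except with $P$-probability $\varepsilon$. Here $\xi\ge\varepsilon^K$ depends only on $\varepsilon,\eta,\Delta,\Lambda$.*

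**Proof:** Put $L=\log(2\Lambda)$. The hypotheses give $P(|\ell|>L)\le3\delta$. Choose, in order,

$$\gamma=\frac{\varepsilon^3}{16(2L+1)},\quad m_0=\Big\lfloor\frac{2L+1}\gamma\Big\rfloor,\quad m=2m_0(\Delta+1)+1,\quad\beta=\frac{c\varepsilon}m,$$

then $d=\lceil K\log(1/\beta)\rceil$ and $\xi=\min(\beta,\Delta^{-d})$. Take $t_G$ from Lemma 6. It has at most $N\le\exp(\varepsilon^{-K})$ values. Put $p=\beta/N$.

*The spread of a region.* Call $y_G$ *regular* if $\|m_G^R(y_G)-\hat m(t_G)\|\le\beta$. By Lemma 6, Markov's inequality and $P\preceq_\delta\Lambda R$, irregular values have $P$-probability at most $\beta$. A *cell* is the set of regular $y_G$ with a given value of $t_G$. Put $\ell_G=\log(R(y_G)/P(y_G))$. If $y_G$ and $y'_G$ lie in the same cell, Lemma 1 for $P$ and for $R$ gives, for every $z$,

$$\big|\ell(y_G,z)-\ell(y'_G,z)-\ell_G(y_G)+\ell_G(y'_G)\big|\le K\beta. \tag{8}$$

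Consider a cell of $P$-mass at least $2p$. Let $a$ be least such that the part of the cell with $\ell_G\le a$ has mass at least $p$. Let $b$ be greatest such that the part with $\ell_G\ge b$ has mass at least $p$. Then $a\le b$. Call the points of such a cell with $\ell_G\in[a,b]$ *typical*. All other values of $y_G$ have total probability at most $\beta+2pN=3\beta$. Let the *spread* $\omega(G)$ be the largest value of $b-a$ over these cells, or $0$ if there is none.

*Spreads add.* For disjoint regions $G_1,\dots,G_j$ with $j\le m$, we claim that

$$\sum_i\omega(G_i)\le2L+1. \tag{9}$$

Ignore regions of spread $0$. In the cell that attains $\omega(G_i)$, draw $y_i$ from $P$ conditioned on $\ell_{G_i}\le a$, and $y'_i$ from $P$ conditioned on $\ell_{G_i}\ge b$. Draw the remaining features $z$ from their marginal, with all draws independent.

By Lemma 1, the laws of $(y_1,\dots,y_j,z)$ and $(y'_1,\dots,y'_j,z)$ are both at most $(K/p)^mP$. Our bound on $\delta$ ensures $3\delta(K/p)^m<1/2$. Hence some outcome has $|\ell|\le L$ at both configurations. Passing from one to the other, a region at a time, and using (8) gives $2L\ge\sum_i\omega(G_i)-Km\beta$. This proves (9).

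*A partition into regions of small spread.* Call a region *large* if its spread is at least $\gamma$. By (9), at most $m_0$ large regions are pairwise disjoint. Root the tree. Select a large region whose top node is deepest, mark that node, discard all regions that contain it, and repeat. Any remaining large region that meets the selected one contains its top node. So the selected regions are disjoint, at most $m_0$ nodes are marked, and every large region contains a marked node.

Also mark the lowest common ancestors of pairs of marked nodes, for a total of at most $2m_0$. Each component of the unmarked nodes now has at most two marked neighbors, so it is a region, and it is not large. These components and the marked singletons, which have spread $0$, partition the tree into at most $m$ regions $G_i$. By (9),

$$\sum_i\omega(G_i)^2\le\gamma(2L+1)=\varepsilon^3/16 .$$

*Conclusion.* Let $t=(t_{G_i})_i$, and let $Q$ be given by Lemma 5. Then $\|P-Q\|\le Km\beta$, and $P$ and $Q$ have the same marginal on each $G_i$. Draw $y$ and $y'$ from $Q$, conditionally independently given a common value of $t$. Let $D_i=\ell_{G_i}(y_{G_i})-\ell_{G_i}(y'_{G_i})$ if both arguments are typical, and $D_i=0$ otherwise.

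Given $t$, the $D_i$ are independent and symmetric, with $|D_i|\le\omega(G_i)$. By Chebyshev's inequality, $|\sum_iD_i|\le\varepsilon/2$ except with probability $\varepsilon/4$. Except with probability $6m\beta$, all arguments are typical, and then (8) gives $|\ell(y)-\ell(y')-\sum_iD_i|\le Km\beta$.

For $c$ small in the definition of $\beta$, we conclude that $|\ell(y)-\ell(y')|\le\varepsilon$ except with probability $\varepsilon/2$. Fixing the best $y'$ for each value of $t$, and replacing $Q$ by $P$, gives the required function. It uses at most $Km\Delta^d\le\varepsilon^{-K}$ summaries. Q.E.D.

**Proof of Theorem 1:** Let $X=X_v$, and let $\delta=\exp(-\varepsilon^{-K})$ be the bound on $\|P-P'\|$, with this $K$ chosen last. Take $d=\lceil K\log(1/\varepsilon)\rceil$ so that the bound in Lemma 4, with $\Lambda=e$, is at most $\varepsilon^2/8$. Put $\zeta=c\Delta^{-d}$ and $\rho=c\varepsilon\zeta\Delta^{-d}$.

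*Step 1: the posterior is determined by a few likelihood ratios.* Consider a branch $F_w$ of $M$. Write $y$ for its features and $z$ for all other features. Then

$$P(y\mid z)=\sum_xP(y\mid X_w=x)P(X_w=x\mid z).$$

By (1), the distributions $P(\cdot\mid z)$ are within a factor $1/\eta$ of one another. They span a space of dimension at most $1/\eta$.

Call $z$ *good* if $\|P(\cdot\mid z)-P'(\cdot\mid z)\|\le\sqrt\delta$. This distance has mean at most $2\delta$, so $z$ is good except with probability $2\sqrt\delta$. Among the good $z$, choose $z_1,\dots,z_k$ whose conditional distributions form a basis of maximal volume for the span of the good ones (a barycentric spanner [3]). By Cramer's rule, every good $z$ satisfies $P(\cdot\mid z)=\sum_i\alpha_iP(\cdot\mid z_i)$ with $|\alpha_i|\le1$. Define

$$s_i(y)=\log\frac{P(y\mid z_i)}{P(y\mid z_1)} .$$

Let $t_w$ record, for each $i$, the interval of a grid of mesh $\zeta$ that contains $s_i(y)$. By averaging over shifts, we can choose each grid so that $s_i$ is within $\rho$ of a grid point with probability at most $2\rho/\zeta$.

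For good $z$, the ratio $P(y\mid z)/P(y\mid z_1)=\sum_i\alpha_ie^{s_i(y)}$ is at least $\eta$. It therefore varies by a factor at most $e^{K\zeta}$ when $t_w$ is fixed, and so

$$P(y,z)\le e^{K\zeta}P(t_w,z)\,P(y\mid t_w,z_1).$$

Thus $P\preceq_{2\sqrt\delta}e^{K\zeta}E_wP$, where $E_w$ redraws $y$ from $P(\cdot\mid t_w,z_1)$.

Let $t$ consist of all the $t_w$ and the near features. Lemma 5 gives $P\preceq_{K\Delta^d\sqrt\delta}e\,Q$, where the branches are independent given $t$ under $Q$. By Lemma 4 and Pinsker's inequality,

$$E\|P(X\mid Y)-P(X\mid t)\|\le\varepsilon/2. \tag{10}$$

*Step 2: the ratios are determined by a few summaries of $M'$.* For a fixed branch, put $R_i(y,z)=P'(y\mid z_i)P'(z)$. This is the feature distribution of an $(\eta^2,\Delta)$-model on the tree of $M'$. To see this, take two independent copies of $M'$. Condition the first on $z_i$, sum the features of $F_w$ out of the second, and give each hidden node the pair of its two states. This works however the set $F_w$ is scattered over the tree of $M'$.

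Since $z_i$ is good, $R_i$ is within $2\sqrt\delta$ of $P(y\mid z_i)P(z)$. The latter is within a factor $1/\eta$ of $P(y,z)$. Hence

$$R_i\preceq_{K\sqrt\delta}P'/\eta,\qquad P'\preceq_{K\sqrt\delta}R_i/\eta .$$

Lemma 7, with accuracy $\rho/4$, approximates each $\log(R_i/P')$ by a function of summaries of $M'$. Subtracting the approximation for $R_1$, we estimate $\log(P'(y\mid z_i)/P'(y\mid z_1))$ to within $\rho/2$, except with $P$-probability $\rho/2+\delta$.

Because $z_i$ and $z_1$ are good and $P(y)\le P(y\mid z_i)/\eta$ for each $i$, Markov's inequality shows that this logarithm is within $\rho/2$ of $s_i(y)$ except with probability $K\sqrt\delta/\rho$. So our estimate of $s_i$ has error at most $\rho$, except with probability $\rho$. It then lies in the correct grid interval, except with probability $3\rho/\zeta$.

There are at most $\Delta^d/\eta$ pairs $(w,i)$, and each of the at most $K\Delta^d$ near features is a region of $M'$. We obtain a function $\hat t$ of at most $\varepsilon^{-K}$ summaries with $P(\hat t\ne t)\le\varepsilon/4$. Substituting $\hat t$ for $t$ in (10) adds at most $\varepsilon/2$. All conditions imposed on $\delta$ hold for a sufficiently large final constant, since $\Delta^d$ and $1/\rho$ are polynomial in $1/\varepsilon$.

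*Step 3: summaries are functions of a joint posterior.* Let $S$ contain the boundary nodes and outside neighbors of all regions used, which is at most $2(\Delta+1)$ nodes per region. A region that is a single feature is revealed by the posterior on $S$. For any other region $G$, fix states $x'$ of its outside neighbors that have positive posterior probability. As a function of $x$, the posterior $P'(X_{\partial G}=x,x'\mid Y)$ is proportional to $m_G(Y_G)(x)\,P'(x'\mid X_{\partial G}=x)$. The second factor is positive and does not depend on $Y$, so the posterior on $S$ determines the message. Q.E.D.

**Proof of Corollary 1:** Condition both models on a value of $C$. The conditional feature distributions are within $2/\eta$ times the distance between the joint distributions. In each model the subtrees below the root become independent. Join them by a binary tree of one-state hidden variables, which gives $(\eta^{\Delta+1},\Delta)$-models. Apply Theorem 1, discard the one-state variables, and take the union of the sets $S$ over the at most $1/\eta$ classes. Q.E.D.

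**Proof of Theorem 2:** Let $\delta$, $\xi$ and $J$ be the closeness, precision and number of regions in Theorem 1, for accuracy $\varepsilon/2$ and $((\eta/2)^{\Delta+1},\Delta)$-models.

Summing out hidden nodes that have a single child preserves the bounds on table entries and degrees. So the feature distribution $P$ has a representation with at most $2n$ nodes. Round its tables on a grid of mesh $\delta/(Kn)$, keeping the entries at least $\eta/2$. This changes $P$ by at most $\delta/8$. The family $\mathcal N$ of all such rounded models, over all trees and cardinalities, has size at most $(Kn/\delta)^{Kn}$.

From $N$ records, the minimum distance estimate [7, Chapter 6] selects $P'\in\mathcal N$ such that, with probability at least $0.95$,

$$\|P-P'\|\le3\min_{P''\in\mathcal N}\|P-P''\|+O\big(\sqrt{\log|\mathcal N|/N}\big).$$

Thus $K\delta^{-2}n\log(n/\delta)$ unlabeled records give $\|P-P'\|\le\delta$.

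The selected model has at most $Kn^2$ regions, and a list of $J$ summaries takes at most $\exp(\varepsilon^{-K})$ values. So the family $\mathcal F$ of classifiers that are functions of $J$ summaries satisfies

$$\log|\mathcal F|\le KJ\log n+\exp(\varepsilon^{-K}).$$

Apply Theorem 1 with $X=C$. The classifier that maximizes $\varphi$ belongs to $\mathcal F$. Its excess error is at most $E\|P(C\mid Y)-\varphi\|\le\varepsilon/2$.

By Hoeffding's inequality, $K\varepsilon^{-2}\log|\mathcal F|$ labeled records estimate the errors of all members of $\mathcal F$ to within $\varepsilon/4$, with probability at least $0.95$. The member with the fewest training errors then has excess error at most $\varepsilon$. Q.E.D.

## References

[1] E. S. Allman, C. Matias and J. A. Rhodes, Identifiability of parameters in latent structure models with many observed variables, Annals of Statistics 37 (2009) 3099-3132.

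[2] A. Anandkumar, K. Chaudhuri, D. Hsu, S. M. Kakade, L. Song and T. Zhang, Spectral methods for learning multivariate latent tree structure, arXiv:1107.1283 (2011).

[3] B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, Journal of Computer and System Sciences 74 (2008) 97-114.

[4] V. Castelli and T. M. Cover, On the exponential value of labeled samples, Pattern Recognition Letters 16 (1995) 105-111.

[5] J. T. Chang, Full reconstruction of Markov models on evolutionary trees: identifiability and consistency, Mathematical Biosciences 137 (1996) 51-73.

[6] D. Choo, Y. Dagan, C. Daskalakis and A. V. Kandiros, Learning and testing latent-tree Ising models efficiently, arXiv:2211.13291 (2022).

[7] L. Devroye and G. Lugosi, Combinatorial Methods in Density Estimation, Springer (2001).

[8] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Broadcasting on trees and the Ising model, Annals of Applied Probability 10 (2000) 410-433.

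[9] S. Janson and E. Mossel, Robust reconstruction on trees is determined by the second eigenvalue, Annals of Probability 32 (2004) 2630-2649.

[10] D. J. Korchinski, A. Favero and M. Wyart, Learn from your own latents and not from tokens: a sample-complexity theory, arXiv:2605.27734 (2026).

[11] H. Langseth and T. D. Nielsen, Classification using hierarchical naïve Bayes models, Machine Learning 63 (2006) 135-159.

[12] E. Mossel, Deep learning and hierarchical generative models, arXiv:1612.09057 (2016).

[13] E. Mossel and S. Roch, Learning nonsingular phylogenies and hidden Markov models, Annals of Applied Probability 16 (2006) 583-614.

[14] B. M. G. Nielsen, E. Marconato, L. Gresele, A. Dittadi and S. Buchholz, Logit distance bounds representational similarity, arXiv:2602.15438 (2026).

[15] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press (2014).

[16] K. Oko, L. Lin, Y. Cai and S. Mei, A statistical theory of contrastive pre-training and multimodal generative AI, arXiv:2501.04641 (2025).

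[17] C. Wei, S. M. Xie and T. Ma, Why do pretrained language models help in downstream tasks? An analysis of head and prompt tuning, arXiv:2106.09226 (2021).

[18] N. L. Zhang, T. D. Nielsen and F. V. Jensen, Latent variable discovery in classification models, Artificial Intelligence in Medicine 30 (2004) 283-299.
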